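# Scaled Gradient Descent without Alignment: A Short Proof of Condition-Number-Free Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled gradient descent (ScaledGD) estimates a low-rank matrix by preconditioned gradient steps on two factors. Tong, Ma and Chi proved that, for matrix sensing, robust principal component analysis and matrix completion, it converges linearly at a rate that does not depend on the condition number. Their proof follows the factors through a sequence of optimal changes of basis.

We prove the same three theorems by following the product of the factors instead. The error after one step is an explicit sum of four matrices, and the triangle inequality gives the original rate $1-0.6\eta$ for every step size $0<\eta\le 2/3$. For matrix sensing, the complete proof takes about a page and uses only textbook linear algebra. A separate short argument recovers the local guarantee for general loss functions.

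## 1 Introduction

Many estimation problems ask for a rank-$r$ matrix $X_\star\in\mathbb R^{n_1\times n_2}$, given incomplete or corrupted observations of it. To save memory, the estimate is stored as $X_t=L_tR_t^\top$, where each factor has $r$ columns. Gradient descent on the factors is slow when $X_\star$ is ill-conditioned. ScaledGD uses the updates

$$L_{t+1}=L_t-\eta G_tR_t(R_t^\top R_t)^{-1},\qquad R_{t+1}=R_t-\eta G_t^\top L_t(L_t^\top L_t)^{-1},\tag{1}$$

where $G_t$ is the gradient of the loss with respect to the matrix $X_t$. Tong, Ma and Chi [TMC21] showed that, from a spectral initialization, it needs only $O(\log(1/\epsilon))$ iterations to reach accuracy $\epsilon$.

Their proof measures progress by a distance between factors, minimized over all invertible changes of basis. The minimizing *alignment matrix* must be shown to exist, and its optimality condition is used to cancel cross terms. For robust PCA, its movement between iterations must be controlled as well. This suggests a question: *can the same guarantees, with the same rate, be read off from the product $X_t$ alone?*

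### 1.1 Multiplying out helps: a recursion for the product

They can. Drop the index $t$ and write $+$ for $t+1$. Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of a rank-$r$ matrix $X=LR^\top$. Its pseudoinverse is $X^\dagger=R(R^\top R)^{-1}(L^\top L)^{-1}L^\top$, so multiplying the updates in (1) gives

$$X_+=X-\eta(PG+GQ)+\eta^2GX^\dagger G.\tag{2}$$

Lemma 1 deduces from (2) that $\|X-X_\star\|_F$ contracts whenever $G$ is close to $X-X_\star$. It remains to check this closeness in each model.

- *Matrix sensing.* It follows from the restricted isometry property by polarization.
- *Robust PCA.* It follows from an entrywise bound on the thresholding error. Reading (2) row by row keeps the iterates incoherent, and the restriction $\eta\ge0.1$ of [TMC21] disappears.
- *Matrix completion.* It follows from standard concentration inequalities for the sampling pattern.

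The bound on the factor distance is obtained at the end, from one explicit change of basis. Table 1 compares the two proofs. No result of [TMC21] is assumed. Beyond textbook facts, we import only three concentration inequalities, which concern matrix completion and which [TMC21] also imports.

| | [TMC21] | This paper |
|---|---|---|
| Quantity contracted | an infimum over $\mathrm{GL}(r)$ | Frobenius error of $X_t$ |
| Optimal alignment | existence, optimality and perturbation lemmas | not used |
| Contraction step | a square expanded anew for each model | one triangle inequality |
| From matrices to factors | Procrustes-type inequality | explicit change of basis |
| Thresholding error | entrywise and inner-product bounds | entrywise bound |
| Sampling terms per factor | eight | three |

*Table 1: Ingredients of the proofs of Theorems 1–3.*

### 1.2 Related work

Scaled updates were proposed for matrix completion in [MAS12, TW16]. The aligned distance of [TMC21] remains the main tool in the survey [MXTC23] and in extensions such as [CLY21, Wu25].

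The closest work is that of Li and Huang [LH26], who improve the sample complexity for Gaussian measurements. They follow $X_t-X_\star$ in spectral norm during an initial phase, using virtual sequences and $\eta\le1/32$, and then invoke the local contraction lemma of [TMC21]. Zhang, Fattahi and Zhang [ZFZ21] analyze a damped variant for positive semidefinite sensing through gradient dominance in a local norm. Multiplying out the updates is itself not new; see [JWP+23, ZP24]. What we add is that a direct estimate of (2) gives the guarantees of [TMC21] in all three models and over the whole range of step sizes.

Several ideas are borrowed. Separating a linear term, a curvature term and a measurement error is the approach of Wei, Cai, Chan and Leung [WCCL16] to Riemannian gradient descent, and the curvature bound in Lemma 1 is theirs. The polarization step is from [CP11], and the sparse-matrix estimates are from [YPCC16]. Geometrically decaying entrywise or row-wise bounds appear in [NNS+14, CLY21]. The self-bounding step in Lemma 5, the radial shrinkage in Lemma 6 (see also [ZL16]) and the three-term splitting in Lemma 7 are adapted from [TMC21]. We prove each of these in the form needed.

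### 1.3 Paper organization and notation

Section 2 states the algorithms and theorems. Section 3 gives the common lemmas and the whole proof for matrix sensing. It also reduces the other two models to lemmas proved in Appendices A and B. Section 4 concludes, and Appendix C treats general losses.

We write $\|A\|$, $\|A\|_F$, $\|A\|_{2,\infty}$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm, the largest Euclidean row norm and the largest absolute entry. Put
$$\|A\|_{F,r}=\max\{\langle A,Z\rangle:\operatorname{rank}Z\le r,\ \|Z\|_F\le1\}.$$
We use the following elementary bounds freely:
$$\|AM\|_{2,\infty}\le\|A\|_{2,\infty}\|M\|,\qquad \|A\|_{F,r}\le\sqrt r\,\|A\|,\qquad \|AM\|_F\le\|A\|_{F,r}\|M\|\ \text{ if }\operatorname{rank}M\le r.$$
Finally, $P^\perp=I-P$, the symbols $\vee$ and $\wedge$ denote maximum and minimum, and $n=n_1\vee n_2$.

## 2 Guarantees of ScaledGD for Low-Rank Matrix Estimation

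### 2.1 Assumptions and error metric

Let $X_\star=U_\star\Sigma_\star V_\star^\top$ be a compact SVD, and put $P_\star=U_\star U_\star^\top$ and $Q_\star=V_\star V_\star^\top$. Throughout,
$$\sigma=\sigma_r(X_\star),\qquad \kappa=\sigma_1(X_\star)/\sigma,\qquad \rho=1-0.6\eta,\qquad E_t=X_t-X_\star.$$
For $F=(L,R)$ and $F_\star=(L_\star,R_\star)=(U_\star\Sigma_\star^{1/2},V_\star\Sigma_\star^{1/2})$, the distance of [TMC21] is
$$\operatorname{dist}^2(F,F_\star)=\inf_{H\in \mathrm{GL}(r)}\|(LH-L_\star)\Sigma_\star^{1/2}\|_F^2+\|(RH^{-\top}-R_\star)\Sigma_\star^{1/2}\|_F^2.\tag{3}$$
The *spectral factors* of a matrix with top-$r$ SVD $U_0\Sigma_0V_0^\top$ are $(U_0\Sigma_0^{1/2},V_0\Sigma_0^{1/2})$.

Let $\nu_k=\sqrt{\mu r/n_k}$. The matrix $X_\star$ is *$\mu$-incoherent* if $\|U_\star\|_{2,\infty}\le\nu_1$ and $\|V_\star\|_{2,\infty}\le\nu_2$. We measure rows and columns together by
$$\|A\|_\sharp=\nu_1^{-1}\|A\|_{2,\infty}\vee\nu_2^{-1}\|A^\top\|_{2,\infty}.$$
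Incoherence gives $\|X_\star\|_\sharp\le\kappa\sigma$ and $\|X_\star\|_\infty\le\nu_1\nu_2\kappa\sigma$.

### 2.2 Matrix sensing

The data are $y=\mathcal A(X_\star)$ for a linear map $\mathcal A$. This map has the $2r$-restricted isometry property (RIP) with constant $\delta_{2r}$ if $\big|\|\mathcal A(Z)\|_2^2-\|Z\|_F^2\big|\le\delta_{2r}\|Z\|_F^2$ whenever $\operatorname{rank}Z\le2r$.

**Algorithm.** Start from the spectral factors of $\mathcal A^*(y)$, and run (1) with $G_t=\mathcal A^*(\mathcal A(X_t)-y)$.

**Theorem 1.** *If $\delta_{2r}\le0.02/(\sqrt r\kappa)$ and $0<\eta\le2/3$, then for every $t\ge0$,*
$$\operatorname{dist}(F_t,F_\star)\le0.1\rho^t\sigma,\qquad \|X_t-X_\star\|_F\le0.15\rho^t\sigma.$$

### 2.3 Robust PCA

Let $\mathcal S_\beta$ be the set of matrices with at most $\beta n_2$ nonzero entries in each row and at most $\beta n_1$ in each column. The data are $Y=X_\star+S_\star$ with $S_\star\in\mathcal S_\alpha$.

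The operator $\mathcal T_\beta$ keeps an entry if its magnitude is among the $\lfloor\beta n_2\rfloor$ largest in its row and among the $\lfloor\beta n_1\rfloor$ largest in its column. It sets all other entries to zero. Ties are broken arbitrarily, so that the output lies in $\mathcal S_\beta$, as the analysis of [TMC21] also requires.

**Algorithm.** Start from the spectral factors of $Y-\mathcal T_\alpha[Y]$, and run (1) with $G_t=X_t+\mathcal T_{2\alpha}[Y-X_t]-Y$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $X_\star$ is $\mu$-incoherent, $\alpha\le c/(\mu r^{3/2}\kappa)$ and $0<\eta\le2/3$, then for every $t\ge0$,*
$$\operatorname{dist}(F_t,F_\star)\le0.02\rho^t\sigma,\qquad \|X_t-X_\star\|_F\le0.03\rho^t\sigma.\tag{4}$$

### 2.4 Matrix completion

Each index belongs to $\Omega$ independently with probability $p$. The data are $\mathcal P_\Omega(X_\star)$, where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. For factors with product $\tilde X=\tilde L\tilde R^\top$, let $\mathcal P_B(\tilde L,\tilde R)=(D_1\tilde L,D_2\tilde R)$, where $D_1,D_2$ are diagonal and
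$$(D_1)_{ii}=1\wedge\frac{B}{\sqrt{n_1}\|\tilde X_{i,\cdot}\|_2},\qquad (D_2)_{jj}=1\wedge\frac{B}{\sqrt{n_2}\|\tilde X_{\cdot,j}\|_2}.$$
This is the scaled projection of [TMC21]. It projects each row of $\tilde L(\tilde R^\top\tilde R)^{1/2}$ and of $\tilde R(\tilde L^\top\tilde L)^{1/2}$ onto a ball.

**Algorithm.** Start from the spectral factors of $p^{-1}\mathcal P_\Omega(X_\star)$, and run (1) with $G_t=p^{-1}\mathcal P_\Omega(X_t-X_\star)$. Apply $\mathcal P_B$ to the initial factors and after every step.

**Theorem 3.** *Let $X_\star$ be $\mu$-incoherent, let $0<\eta\le2/3$, and let $B=C_B\sqrt{\mu r}\,\sigma_1(X_\star)$ for a constant $C_B\ge1.02$. Suppose that*
$$p\ge C(\mu\kappa^2\vee\log n)\,\mu r^2\kappa^2/(n_1\wedge n_2),$$
*where $C$ is large enough in terms of $C_B$. With probability at least $1-c_1n^{-c_2}$, for universal $c_1,c_2>0$, the bounds (4) hold for every $t\ge0$.*

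### 2.5 General loss functions

Let $X_\star$ minimize a differentiable function $f$. Assume that, for some $0<\mu_f\le L_f$ and all $X,X'$ of rank at most $2r$,
$$\tfrac{\mu_f}2\|X'-X\|_F^2\le f(X')-f(X)-\langle\nabla f(X),X'-X\rangle\le\tfrac{L_f}2\|X'-X\|_F^2.\tag{5}$$

**Theorem 4.** *Put $d_0=0.1\sigma\sqrt{\mu_f/L_f}$, and run (1) with $G_t=\nabla f(X_t)$. If $\operatorname{dist}(F_0,F_\star)\le d_0$ and $0<\eta\le0.4/L_f$, then for every $t\ge0$,*
$$\operatorname{dist}(F_t,F_\star)\le(1-0.7\eta\mu_f)^td_0,\qquad\|X_t-X_\star\|_F\le1.5(1-0.7\eta\mu_f)^td_0.$$
*For $f(X)=\frac12\|X-X_\star\|_F^2$ and $\mu_f=L_f=1$, this holds for all $0<\eta\le2/3$.*

Theorem 4 combines Theorems 4 and 5 of the arXiv version of [TMC21]. Its hypothesis is phrased in terms of dist, and its proof is the only place where we use an optimal alignment. Theorems 1–3 do not depend on it.

## 3 Proofs of the Main Theorems

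### 3.1 A common analysis

Consider one step of (1) with an arbitrary matrix $G$. Write $E=X-X_\star$ and $N=G-E$.

**Lemma 1 (contraction).** *Let $0<\eta\le2/3$. If $\|E\|_F\le e\le0.1\sigma$ and $\|PN\|_F\vee\|NQ\|_F\le0.1e$, then the step is well defined and $\|E_+\|_F\le\rho e$.*

*Proof.* Weyl's inequality gives $\sigma_r(X)\ge0.9\sigma$, so $L$ and $R$ have full column rank. Substituting $PE+EQ=E+PEQ-P^\perp EQ^\perp$ into (2) gives
$$E_+=\big[(1-\eta)E-\eta PEQ\big]+\eta P^\perp EQ^\perp-\eta(PN+NQ)+\eta^2(GQ)X^\dagger(PG).$$
We bound the four terms in Frobenius norm.

1. The map $Z\mapsto PZQ$ is an orthogonal projection, and $|1-2\eta|\le1-\eta$. So the first term is at most $(1-\eta)e$.
2. We have $P^\perp E=-P^\perp X_\star$, $EQ^\perp=-X_\star Q^\perp$ and $X_\star=X_\star X_\star^\dagger X_\star$. Hence $P^\perp EQ^\perp=-P^\perp EX_\star^\dagger EQ^\perp$, and the second term is at most $\eta e^2/\sigma\le0.1\eta e$.
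3. The third term is at most $0.2\eta e$.
4. The fourth term is at most $\eta^2(1.1e)^2/(0.9\sigma)\le0.09\eta e$.

These bounds add up to $(1-0.61\eta)e$. ∎

The next lemma passes from the product back to the factors. Its second assertion is not needed for matrix sensing.

**Lemma 2 (factors).** *If $\|E\|_F\le0.1\sigma$, then $\operatorname{dist}(F,F_\star)\le\|E\|_F/0.9$. If $X_\star$ is also $\mu$-incoherent, then*
$$\nu_1^{-1}\|P\|_{2,\infty}\vee\nu_2^{-1}\|Q\|_{2,\infty}\le(1+\|E\|_\sharp/\sigma)/0.9.\tag{6}$$

*Proof.* Put $H=R^\top V_\star\Sigma_\star^{-1/2}$ and
$$U=LH\Sigma_\star^{-1/2}=XV_\star\Sigma_\star^{-1}=U_\star+EV_\star\Sigma_\star^{-1}.$$
Then $\sigma_r(U)\ge0.9$, so $H$ is invertible. Let $a=(LH-L_\star)\Sigma_\star^{1/2}$ and $b=(RH^{-\top}-R_\star)\Sigma_\star^{1/2}$. Substitution gives
$$a=EV_\star,\qquad Ub^\top=X-XQ_\star=EQ_\star^\perp.$$
Therefore $\|a\|_F^2+\|b\|_F^2\le\|EQ_\star\|_F^2+\|EQ_\star^\perp\|_F^2/0.9^2\le\|E\|_F^2/0.9^2$.

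For (6), note that $P=UU^\dagger$, so $\|P\|_{2,\infty}\le\|U\|_{2,\infty}/0.9\le(\nu_1+\|E\|_{2,\infty}/\sigma)/0.9$. Transposition gives the bound for $Q$. ∎

**Lemma 3 (initialization).** *For every matrix $W$ and every $X$ of rank at most $r$,*
$$\langle W,E\rangle\le\sqrt2\,\|W\|_{F,r}\|E\|_F.\tag{7}$$
*If $X$ is a best rank-$r$ approximation of $X_\star+W$, then $\|E\|_F\le2\sqrt2\,\|W\|_{F,r}$.*

*Proof.* The two summands of $E=P_\star E+P_\star^\perp X$ are orthogonal and have rank at most $r$. This gives (7). A best approximation satisfies $\|W-E\|_F\le\|W\|_F$, which means $\|E\|_F^2\le2\langle W,E\rangle$. Now apply (7). ∎

### 3.2 Proof for matrix sensing

Let $\mathcal H=\mathcal A^*\mathcal A-\mathcal I$, which is self-adjoint. If $Z,Z'$ have rank at most $r$ and unit Frobenius norm, the RIP gives
$$4\langle\mathcal H(Z),Z'\rangle=\langle\mathcal H(Z+Z'),Z+Z'\rangle-\langle\mathcal H(Z-Z'),Z-Z'\rangle\le4\delta_{2r}.$$
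Thus $\|\mathcal H(Z)\|_{F,r}\le\delta_{2r}\|Z\|_F$ whenever $\operatorname{rank}Z\le r$. Since $\mathcal A^*(y)=X_\star+\mathcal H(X_\star)$, Lemma 3 gives
$$\|E_0\|_F\le2\sqrt2\,\delta_{2r}\sqrt r\kappa\sigma\le0.06\sigma.$$
At every step $N=\mathcal H(E)$, so $\langle N,Z\rangle=\langle\mathcal H(Z),E\rangle$. By (7),
$$\|PN\|_F\vee\|NQ\|_F\le\|N\|_{F,r}\le\sqrt2\,\delta_{2r}\|E\|_F\le0.1\|E\|_F.$$
Lemma 1 and induction give $\|E_t\|_F\le0.06\rho^t\sigma$. Lemma 2 then gives $\operatorname{dist}(F_t,F_\star)\le0.07\rho^t\sigma$. This proves Theorem 1. ∎

### 3.3 Proof outline for robust PCA

Assume the hypotheses of Theorem 2 with $c=10^{-5}$. We propagate the two bounds
$$\|E\|_F\le0.01\tau,\qquad\|E\|_\sharp\le\tau.\tag{8}$$

**Lemma 4.** *If $E$ satisfies (8) with $\tau\le\sigma$, then $E_+$ satisfies (8) with $\rho\tau$ in place of $\tau$.*

**Lemma 5.** *The initial error $E_0$ satisfies (8) with $\tau=\sigma$.*

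Both lemmas are proved in Appendix A. Together they give $\|E_t\|_F\le0.01\rho^t\sigma$, and Theorem 2 follows from Lemma 2.

### 3.4 Proof outline for matrix completion

Assume the hypotheses of Theorem 3. Let $\mathcal H=p^{-1}\mathcal P_\Omega-\mathcal I$, so that again $N=\mathcal H(E)$. The map $\mathcal P_B$ replaces the product $\tilde X$ by $D_1\tilde XD_2$. Near $X_\star$, this does not increase the error.

**Lemma 6.** *If $\tilde X$ has rank $r$ and $\|\tilde X-X_\star\|_F\le0.01\sigma$, then $X=D_1\tilde XD_2$ satisfies $\|X\|_\sharp\le C_B\kappa\sigma$ and $\|X-X_\star\|_F\le\|\tilde X-X_\star\|_F$.*

**Lemma 7.** *With probability at least $1-c_1n^{-c_2}$, both of the following hold.*

1. *$\|\mathcal H(X_\star)\|_{F,r}\le0.003\sigma$.*
2. *Every rank-$r$ matrix $X$ with $\|E\|_F\le0.01\sigma$ and $\|X\|_\sharp\le C_B\kappa\sigma$ satisfies $\|PN\|_F\vee\|NQ\|_F\le0.1\|E\|_F$.*

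Both lemmas are proved in Appendix B. On the event of Lemma 7, Lemma 3 bounds the initial error before projection by $0.01\sigma$. Applying Lemmas 6 and 1 alternately gives $\|X_t\|_\sharp\le C_B\kappa\sigma$ and $\|E_t\|_F\le0.01\rho^t\sigma$ for all $t$. Theorem 3 follows from Lemma 2.

## 4 Conclusions

The convergence of ScaledGD in the three models comes from one fact. To first order, an exact step multiplies the block $PEQ$ of the error by $1-2\eta$ and the rest by $1-\eta$. Neither multiplier involves $\kappa$, and their magnitudes meet at $\eta=2/3$, which accounts for the range of step sizes. Two directions seem worth pursuing.

- *Sample complexity.* We have kept the statistical assumptions of [TMC21]. It would be useful to know whether the sharper Gaussian result of [LH26] has a similarly short proof.
- *General losses.* When $L_f/\mu_f$ is large, the gradient need not be close to a multiple of $E$, and Lemma 1 does not apply. We do not have an alignment-free proof of Theorem 4 with its stated constants.

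## Appendix A. Proof for Robust PCA

We need two facts about sparse matrices. First, if $A\in\mathcal S_\beta$ and $\|A\|_\infty\le\nu_1\nu_2u$, then
$$\|A\|_{F,r}\le\beta\mu r^{3/2}u,\qquad\|A\|_\sharp\le\sqrt{\beta\mu r}\,u.\tag{9}$$
Indeed, $\|A\|^2$ is at most the largest absolute row sum times the largest absolute column sum, so $\|A\|\le\beta\sqrt{n_1n_2}\|A\|_\infty\le\beta\mu ru$. The second bound follows by counting the nonzero entries in a row or column.

Second, for $\alpha\le\beta\le1$ and any matrix $A$,
$$\mathcal T_\beta[S_\star+A]-S_\star\in\mathcal S_{\alpha+\beta},\qquad\|\mathcal T_\beta[S_\star+A]-S_\star\|_\infty\le2\|A\|_\infty.\tag{10}$$
The sparsity is clear. At a kept entry the difference is $A_{ij}$, and at a discarded entry it is $-(S_\star)_{ij}$. Suppose that an entry with $(S_\star)_{ij}\ne0$ is discarded, say by the row test. Its row in $S_\star+A$ then has $\lfloor\beta n_2\rfloor$ other entries at least as large in magnitude. At most $\lfloor\alpha n_2\rfloor-1$ of them lie in the support of $S_\star$, so one of them is an entry of $A$. Hence $|(S_\star+A)_{ij}|\le\|A\|_\infty$, and (10) follows.

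### A.1 Proof of Lemma 4

By (6) and (8), $\|P\|_{2,\infty}\le3\nu_1$. Since $P^\perp EQ_\star^\perp=0$, we have $E=PE+EQ_\star-PEQ_\star$. Applying Cauchy–Schwarz to each entry gives
$$\|E\|_\infty\le(3+1+0.03)\nu_1\nu_2\tau\le5\nu_1\nu_2\tau.$$
Here $N=\mathcal T_{2\alpha}[S_\star-E]-S_\star$. By (10) and (9),
$$\|N\|_{F,r}\le30\alpha\mu r^{3/2}\tau\le0.001\tau,\qquad\|N\|_\sharp\le10\sqrt{3\alpha\mu r}\,\tau\le0.1\tau.$$
Lemma 1 with $e=0.01\tau$ yields $\|E_+\|_F\le0.01\rho\tau$.

For the rows, use $EQ^\perp=-X_\star Q^\perp=P_\star EQ^\perp$ to write (2) as
$$E_+=(1-\eta)E+\eta\big[P_\star EQ^\perp-NQ-P(PG)+\eta GX^\dagger(PG)\big].$$
We have $\|PG\|\le0.011\tau$, $\|G\|_{2,\infty}\le1.1\nu_1\tau$ and $\|X^\dagger\|\le1/(0.9\sigma)$. Each row of the bracket therefore has norm at most
$$(0.01+0.1+0.033+0.014)\nu_1\tau\le0.4\nu_1\tau.$$
Thus $\|E_+\|_{2,\infty}\le\rho\nu_1\tau$. The transposed argument bounds the columns. ∎

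### A.2 Proof of Lemma 5

The matrix $X=X_0$ is the rank-$r$ truncated SVD of $X_\star+W$, where $W=S_\star-\mathcal T_\alpha[S_\star+X_\star]$. By (10), $W\in\mathcal S_{2\alpha}$ and $\|W\|_\infty\le2\nu_1\nu_2\kappa\sigma$. Lemma 3 and (9) give
$$\|E\|_F\le8\sqrt2\,\alpha\mu r^{3/2}\kappa\sigma\le0.01\sigma.$$

A truncated SVD satisfies $X=(X_\star+W)Q$, so $E=WQ+P_\star EQ^\perp$. The rows of the second term have norm at most $0.01\nu_1\sigma$. Each row of $WQ$ is a combination of at most $2\alpha n_2$ rows of $Q$, so (6) gives
$$\|WQ\|_{2,\infty}\le2\alpha n_2\|W\|_\infty\|Q\|_{2,\infty}\le\frac{4\alpha\mu r\kappa}{0.9}\,\nu_1(\sigma+\|E\|_\sharp)\le0.01\nu_1(\sigma+\|E\|_\sharp).$$
Together with the transposed estimates, this shows $\|E\|_\sharp\le0.02\sigma+0.01\|E\|_\sharp$. Hence $\|E\|_\sharp\le\sigma$. ∎

## Appendix B. Proof for Matrix Completion

### B.1 Proof of Lemma 6

Note that $B/\sqrt{n_k}=C_B\kappa\sigma\nu_k$. The rows of $D_1\tilde X$ and the columns of $\tilde XD_2$ obey the required bounds, and the other diagonal factor only shrinks entries. So $\|X\|_\sharp\le C_B\kappa\sigma$.

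Let $e=\|\tilde X-X_\star\|_F$. The matrix $X'=D_1\tilde X$ is the Euclidean projection of $\tilde X$ onto the convex set $\{Z:\|Z\|_{2,\infty}\le B/\sqrt{n_1}\}$, which contains $X_\star$. Therefore
$$\|X'-X_\star\|_F\le e,\qquad\|X'-\tilde X\|_F\le e.$$
We also have $X'-\tilde X=(X'-\tilde X)\tilde X^\dagger\tilde X$ and $\|\tilde X^\dagger\|\le1/(0.99\sigma)$. Corresponding columns thus satisfy $\|x'_j-\tilde x_j\|_2\le\|\tilde x_j\|_2/99$.

If $(D_2)_{jj}<1$, the column $x_j=(D_2)_{jj}x'_j$ of $X$ consequently has norm at least $\frac{98}{99}C_B\kappa\sigma\nu_2\ge\kappa\sigma\nu_2$. So $x_j$ is the projection of $x_j'$ onto a centered ball that contains the $j$-th column of $X_\star$. The remaining columns of $X'$ are unchanged. No column error increases, and $\|X-X_\star\|_F\le\|X'-X_\star\|_F\le e$. ∎

### B.2 Proof of Lemma 7

The operator $\mathcal H$ is entrywise multiplication by the matrix $\Xi$ with entries $\Xi_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Omega\}-1$. The assumption on $p$ gives
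$$\theta:=\sqrt{\frac{\mu r\log n}{p(n_1\wedge n_2)}}\le\frac1{\sqrt{Cr}\,\kappa},\qquad \nu_1\nu_2\sqrt{\frac np}\le\frac1{\sqrt C\,\kappa^2}.\tag{11}$$

We use three published inequalities. If $X_\star$ is $\mu$-incoherent and $\theta$ is below an absolute constant, then the following hold with probability at least $1-c_1n^{-c_2}$, for an absolute constant $C_0$.

- **(a)** [CR09, Theorem 4.1] For all $Z,Z'$ with $P_\star^\perp ZQ_\star^\perp=P_\star^\perp Z'Q_\star^\perp=0$, one has $|\langle\mathcal H(Z),Z'\rangle|\le C_0\theta\|Z\|_F\|Z'\|_F$.
- **(b)** [LR15, Theorem 5.2, applied to the bipartite graph $\Omega$] $\|\Xi\|\le C_0\sqrt{n/p}$.
- **(c)** [Che15, Lemma 2] $\|\mathcal H(X_\star)\|\le C_0\frac{\log n}{p}\|X_\star\|_\infty+C_0\sqrt{\frac{\log n}{p}}\,\big(\|X_\star\|_{2,\infty}\vee\|X_\star^\top\|_{2,\infty}\big)$.

By (c) and (11), $\|\mathcal H(X_\star)\|_{F,r}\le C_0\sqrt r(\theta^2+\theta)\kappa\sigma\le2C_0\sigma/\sqrt C$. This proves the first assertion when $C$ is large.

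For the second assertion we use a deterministic bound from [BJ14, CL19]:
$$|\langle\mathcal H(AM^\top),A'M'^\top\rangle|\le\|\Xi\|\,\|A\|_{2,\infty}\|A'\|_F\big(\|M\|_{2,\infty}\|M'\|_F\wedge\|M\|_F\|M'\|_{2,\infty}\big).\tag{12}$$
To verify it, let $\Phi$ and $\Psi$ have rows $A_{i,\cdot}\otimes A'_{i,\cdot}$ and $M_{j,\cdot}\otimes M'_{j,\cdot}$. The left side equals $|\langle\Xi,\Phi\Psi^\top\rangle|\le\|\Xi\|\|\Phi\|_F\|\Psi\|_F$, and row norms multiply under $\otimes$.

Put $e=\|E\|_F$ and $K=4C_B\kappa$. We have $\|E\|_\sharp\le K\sigma/2$, so (6) gives $\|P\|_{2,\infty}\le K\nu_1$ and $\|Q\|_{2,\infty}\le K\nu_2$. Also $QQ_\star^\perp=X^\dagger EQ_\star^\perp$ has Frobenius norm at most $e/(0.9\sigma)$. Since $E=EQ_\star+PEQ_\star^\perp$, every $Z$ with $\|Z\|_F=1$ satisfies
$$\langle NQ,Z\rangle=\langle\mathcal H(EQ_\star),ZQQ_\star\rangle+\langle\mathcal H(E\cdot Q_\star),Z\cdot QQ_\star^\perp\rangle+\langle\mathcal H(P\cdot EQ_\star^\perp),Z\cdot Q\rangle.$$
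Apply (a) to the first term. Apply (12) to the other two, with the factorizations marked by dots. Using (b) and (11), we obtain
$$\|NQ\|_F\le\big(C_0\theta+(K+K^2)\nu_1\nu_2\|\Xi\|\big)e\le\frac{C_0(1+32C_B^2)}{\sqrt C}\,e\le0.1e$$
when $C$ is large. Transposition gives the same bound for $\|PN\|_F$. ∎

## Appendix C. Proof for General Loss Functions

We keep two ideas from [TMC21]: aligning the factors optimally, and subtracting a quadratic from $f$. We then write the step as a convex combination of two simpler steps. Suppose that $d=\operatorname{dist}(F,F_\star)\le d_0$.

**Coordinates.** Since $d<\sigma$, both factors have full column rank. The objective in (3) therefore tends to infinity as $\|H\|+\|H^{-1}\|\to\infty$, so it has a minimizer. The update (1) commutes with $(L,R)\mapsto(LH,RH^{-\top})$, so we may take the minimizer to be $I$. Define
$$U=L\Sigma_\star^{-1/2},\qquad \hat U=U(U^\top U)^{-1},\qquad a=(U-U_\star)\Sigma_\star,\qquad x=\|a\|_F,$$
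and define $V,\hat V,b,y$ from $R$ and $V_\star$ in the same way. The pair $z=(a,b)$ has Euclidean norm $|z|=\sqrt{x^2+y^2}=d$. With $\mathcal J(G)=(G\hat V,G^\top\hat U)$, we have
$$\operatorname{dist}(F_+,F_\star)\le|z-\eta\mathcal J(G)|,\qquad E=aV^\top+U_\star b^\top,\qquad U^\top a=b^\top V.\tag{13}$$
The first two relations follow by substitution. The third holds because the derivative of the objective in (3) at $I$, in any direction $\Sigma_\star^{-1/2}Z\Sigma_\star^{-1/2}$, equals $2\langle U^\top a-b^\top V,Z\rangle$ and must vanish.

We have $\|U-U_\star\|\le x/\sigma\le0.1$, and $|u-1/u|\le2.2|u-1|$ for $u\ge0.9$. The SVD of $U$ then gives
$$\|\hat U\|\le1/0.9,\qquad\|U-\hat U\|\le2.2x/\sigma.\tag{14}$$
The same bounds hold for $V$, with $y$ in place of $x$. By (13), $\|E\|_F\le1.1x+y\le1.5d$. It therefore suffices to show that dist contracts.

**The quadratic part.** For $0\le s\le2/3$, we claim that
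$$|z-s\mathcal J(E)|\le(1-0.75s)d.\tag{15}$$
By (13), the first component of $z-s\mathcal J(E)$ is
$$\big[(1-s)I-sP_\star\big]a+sU_\star\big[(U_\star-U)^\top a+b^\top(V-\hat V)\big].$$
By (14), its Frobenius norm is at most $(1-s)x+s(x^2+2.2y^2)/\sigma$. The second component obeys the same bound with $x$ and $y$ exchanged. The triangle inequality in $\mathbb R^2$ bounds the pair by $(1-s)d+s\sqrt{1+2.2^2}\,d^2/\sigma$, which gives (15). Taking $s=\eta$ proves the last sentence of Theorem 4.

**The convex part.** Let $h=f-\frac{\mu_f}2\|\cdot-X_\star\|_F^2$ and $\ell=L_f-\mu_f$. Then $h$ satisfies (5) with constants $0$ and $\ell$, and $\nabla h(X_\star)=0$. Put $M=\nabla h(X)$, $g=\|M\|_{F,r}$ and $\omega=\langle M,E\rangle$. For every $Z$ of rank at most $r$,
$$h(X_\star)\le h(X-Z)\le h(X)-\langle M,Z\rangle+\tfrac\ell2\|Z\|_F^2,$$
$$h(X)+\langle M,Z-E\rangle\le h(X_\star+Z)\le h(X_\star)+\tfrac\ell2\|Z\|_F^2.$$
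Adding these gives $2\langle M,Z\rangle\le\omega+\ell\|Z\|_F^2$. Optimizing over $Z$ yields the usual cocoercivity bounds $\omega\ge0$ and $g^2\le\ell\omega$. Next, (13) and (14) give
$$\langle z,\mathcal J(M)\rangle=\omega+\langle M,a(\hat V-V)^\top\rangle+\langle M,(\hat U-U_\star)b^\top\rangle\ge\omega-5.4\,gxy/\sigma\ge\omega-2.7\,gd^2/\sigma.$$
If $s\ge0$ and $s\ell\le0.4$, then $s^2|\mathcal J(M)|^2\le2s^2g^2/0.81\le s\omega$. Consequently
$$|z-s\mathcal J(M)|^2\le d^2-s\omega+5.4s\sqrt{\ell\omega}\,d^2/\sigma\le d^2+2.7^2s\ell d^4/\sigma^2.$$
Since $\ell d^2/\sigma^2\le0.01\mu_f$, we conclude that
$$|z-s\mathcal J(M)|\le(1+0.04s\mu_f)d.\tag{16}$$

**Combining the two parts.** Put $\lambda=1.5\eta\mu_f\le0.6$ and $s=\eta/(1-\lambda)$. Then $s\ell\le0.4$, because $\eta\ell\le0.4-\eta\mu_f\le0.4(1-\lambda)$. Since $G=\mu_fE+M$,
$$z-\eta\mathcal J(G)=\lambda\big(z-\tfrac23\mathcal J(E)\big)+(1-\lambda)\big(z-s\mathcal J(M)\big).$$
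By (13), (15) and (16),
$$\operatorname{dist}(F_+,F_\star)\le\big(1-\tfrac\lambda2+0.04\eta\mu_f\big)d=(1-0.71\eta\mu_f)d.$$
Theorem 4 follows by induction. ∎
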